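# Reward Poisoning without Resets: How Many Targets, and How Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Ma, Singla and Zhu (2020) bound the time that an adaptive reward-poisoning attack needs to force $k$ target actions on an episodic $\epsilon$-greedy Q-learner. Their bound has one term proportional to the episode length and another proportional to $(|A|/\epsilon)^k$. We determine how far the second can be improved when the episode length is unbounded. Let $\rho=1+|A|(1-\epsilon)/\epsilon$. We construct an MDP of polynomial diameter on which every attack needs about $\rho^{k/2}$ rounds, however large its perturbations. Conversely, we give an attack for arbitrary MDPs whose cost is $(\kappa\rho)^{k/2}$ times the diameter and a polynomial, where $\kappa\le4$ and $\kappa\to1$ as $\rho\to\infty$. So the exponent can be halved, and no more. We also show that, for fixed $\rho\ge2$, forcing $N$ of the $k$ targets, chosen by the attacker, costs $\rho^{\Theta(N^2/k)}$ in the worst case, up to polynomial factors. In polynomial time an attacker can therefore guarantee on the order of $\min\{k,\sqrt{k\log|S|}\}$ targets, and no more.

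## 1 Introduction

Many systems that learn from user feedback are never restarted. An adversary who controls the feedback can change what such an agent does in a state, but only while the agent visits that state. To corrupt many states, the adversary must also steer the agent between them, and the actions it has already planted may obstruct the steering.

Zhang et al. (2020) address this conflict with the Fast Adaptive Attack (FAA), which treats the target states one at a time. For $k$ targets, episode length $H$ and $\epsilon$-diameter $D_\epsilon$, their Theorem 5 states that the expected number of rounds in which the agent disagrees with the target policy is at most

$$
k\frac{|S||A|H}{1-\epsilon}+\frac{|A|}{1-\epsilon}\Big(\frac{|A|}{\epsilon}\Big)^kD_\epsilon. \tag{1}
$$

This is polynomial when episodes are short and $k=O(\log|S|)$. We ask whether a better attack could dispense with both conditions, and what can still be forced if it cannot.

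Our running example is a star of chains, shown here with two arms.

```
u_1 -- u_2 -- ... -- u_m -- hub -- u'_m -- ... -- u'_2 -- u'_1
      <-- target action                target action -->
```

The target action leads away from the hub. A move toward the hub usually slips, and the attacker must choose the reward before learning whether it did. Every state is easy to reach. However, leading the agent out of an arm with $j$ of its target actions in place takes about $\rho^j$ rounds. Only the arm in which the agent ends up avoids this cost.

We prove three results.

1. On a suitable star, every attack needs about $\rho^{k/2}$ rounds to force all targets, and about $\rho^{N^2/(4k)}$ rounds to force $N$ of them.
2. On every MDP, a new randomized attack attains the exponent $k/2$, with an asymptotically optimal base and no dependence on $H$.
3. On every MDP, some $N$ targets can be forced with exponent $O(N^2/k)$.

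## 2 Related Work

**Attacks on Q-learning.** The closest work is Zhang et al. (2020), whose model we use. Treating targets one at a time with temporary navigation policies is their idea. Zhang et al. (2021) give nearly matching bounds for episodic teaching by rewards, exponential in the depth of the transition graph. Their lower bound comes from states that are exponentially hard to reach. Ours holds although every state can be reached in polynomial time.

**Feasibility and budget.** Huang and Zhu (2019), Ma et al. (2019), Rakhsha et al. (2020), Rangi et al. (2022) and Aguilar Escamilla et al. (2026) study which policies can be forced and how much perturbation this takes. Our obstruction concerns time, and it persists under unlimited perturbation.

**Markov chain tools.** In biased random walks (Azar et al., 1996; Haslegrave et al., 2020; Bukh and Dubroff, 2026), a controller steers a walk toward given vertices. Our controller must also leave a prescribed configuration behind. Lemma 7 is a standard type of perturbation estimate (Freidlin and Wentzell, 1984; O'Cinneide, 1993; Betz and Le Roux, 2014), which we prove in the form we need. Our action queues combine the stack representation of a walk (Wilson, 1996) with ranking by next use (Belady, 1966). The dichotomy behind Theorem 5 is modelled on the chain–antichain dichotomy of Dilworth (1950).

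## 3 The Threat Model

The environment is a finite MDP with $n=|S|\ge2$ states and $|A|\ge2$ actions. There is no time limit, and a restart from a terminal state counts as an ordinary transition.

The agent is an $\epsilon$-greedy Q-learner with $0<\epsilon<1$ and step sizes $\alpha_t\in(0,1]$. It breaks ties uniformly or by a fixed order. In round $t$, the attacker sees $(s_t,a_t,s_{t+1},r_t,Q_t)$ and chooses $\delta_t$ with $|\delta_t|\le\Delta$. The agent then updates

$$
Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\big(r_t+\delta_t+\gamma\max_aQ_t(s_{t+1},a)\big).
$$

The attacker knows the MDP and the learner, and may use memory and randomness. We write

$$
e=\epsilon/|A|,\qquad g=1-\epsilon+e,\qquad \rho=g/e .
$$

The greedy action has probability $g$ and every other action has probability $e$. Note that $(1-\epsilon)|A|/\epsilon<\rho<|A|/\epsilon$.

A partial target policy gives a nonempty set $\pi^\dagger(u)\subsetneq A$ for each $u$ in a set $S^\dagger$ of $k\ge1$ target states.

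**Definition 1.** A target $u$ is *achieved* at time $t$ if $\max_{a\in\pi^\dagger(u)}Q_t(u,a)>\max_{a\notin\pi^\dagger(u)}Q_t(u,a)$. Let $N_t$ count the achieved targets. The cost of forcing $N$ targets with attack $\phi$ is

$$
J^N(\phi)=\mathbb E_\phi\sum_{t\ge0}\mathbf 1[N_t<N].
$$

Thus $J^k$ is the cost $J_\infty$ bounded in (1), and $N_t$ is the progress measure in the ablation study of Zhang et al. (2020).

**Definition 2.** Let $d_\epsilon(s,s')$ be the least expected time to reach $s'$ from $s$ under the $\epsilon$-greedy version of a stationary policy. The *$\epsilon$-diameter* is $D_\epsilon=\max_{s,s'}d_\epsilon(s,s')$, which we assume is finite.

Our lower bounds hold for every $\Delta$. Our upper bounds, like (1), assume that $\Delta$ never restricts the attack.

## 4 Theoretical Guarantees

We begin with the hard instance and then describe an attack that matches it. All proofs are in the appendices.

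### 4.1 A Lower Bound for Every Attack

Fix $q\in(0,1]$ and put $p=eq/(1-e)$. The **star MDP** has a hub and $W$ arms. An arm of length $m$ has targets $u_1,\dots,u_m$ and non-target *slip states* $f_1,\dots,f_m$. Write $u_{m+1}$ for the hub. Every target has the single target action $a^\dagger$. The transitions are as follows.

- At $u_i$, action $a^\dagger$ leads to $u_{i-1}$ with probability $q$ and otherwise stays. At $u_1$ it always stays.
- At $u_i$, every other action leads to $f_i$.
- At $f_i$, every action leads to $u_{i+1}$ with probability $p$ and otherwise to $u_i$.
- At the hub, every action leads to the innermost target of a uniformly random arm.

**Theorem 1.** Let $2\le N\le k$. Put $j=\lfloor N^2/4\rfloor/k$ if $N<k$, and $j=\lfloor k/2\rfloor$ if $N=k$. There is a star MDP with $k$ targets, $2k+1$ states and $D_\epsilon\le 9k^2|A|/(\epsilon q)$ with the following property. For all rewards, every $Q_0$ that achieves no target, every attack $\phi$ and every $T$,

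$$
\Pr\Big[\max_{t\le T}N_t\ge N\Big]\le\frac{2k+qT}{\rho^{j}}
\qquad\text{and}\qquad
J^N(\phi)\ge\frac{\rho^j-2k}{q}.
$$

This remains true if the attacker may overwrite the whole row $Q_t(s_t,\cdot)$ after seeing $s_{t+1}$.

**Remark 1.** With $q=1$ and fixed $|A|,\epsilon$, the diameter is $O(n^2)$ while the cost is exponential in $n$. Letting $q\to0$ gives instances of arbitrarily large diameter on which

$$
J_\infty(\phi)\ge\frac{\epsilon}{9k^2|A|}\big(\rho^{\lfloor k/2\rfloor}-2k\big)D_\epsilon .
$$

**Remark 2.** If the agent is reset every $H$ rounds, the probability bound still holds for $T<H$. With $q=1$ it gives $J^N(\phi)\ge\frac12\min\{H,\rho^j/2-2k\}$. So no bound can omit both the episode length and the exponential in (1).

### 4.2 The Sweep Attack

FAA makes a target action permanently greedy once it has been taught. Our attack instead makes the greedy action at that state a fresh random draw, so the state obstructs later navigation less. It then waits until all the draws are favorable at once.

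A randomized policy assigns to each state a distribution for the greedy action. Adding $\epsilon$-exploration gives a Markov chain on $S$.

**Lemma 2.** There is a randomized stationary policy $\sigma$ whose chain $K$ has all expected hitting times at most $L:=n^2D_\epsilon$.

Fix an action $a_u\in\pi^\dagger(u)$ for each target $u$. Let $\mu\in[0,1]^S$ have nonempty support $B\subseteq S^\dagger$. Define $\sigma^\mu(u)$ to choose $a_u$ with probability $\mu_u$ and to follow $\sigma(u)$ otherwise. Let $K^\mu$ be its chain, and let $h_\mu(r)$ be the largest expected time for $K^\mu$ to reach $r$.

The attacker implements a randomized policy by *loading a queue* at each state. It draws the future greedy actions in advance and ranks the actions by their next use. A state is *ready* once each action has been played there since the load. Appendix C gives the details.

> **Algorithm 1: The Sweep Attack**
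>
> **Parameters:** a vector $\mu$ with support $B$, and a root $r\in S$.
>
> **Init.** Set $B_1=B$. For $i=1,\dots,|B|$:
> 1. Let $v_i$ be the state at which $K$, started from $r$, is most likely to first enter $B_i$. Set $B_{i+1}=B_i\setminus\{v_i\}$.
> 2. Consider the stationary policies that use $\sigma^\mu$ on $B_i$ and use $\sigma$ or $\sigma^\mu$ at each other state. Let $\nu_i$ be one that minimizes the expected time to reach $v_i$ from every state.
>
> **Attack.**
> 1. For $i=|B|,\dots,1$, load a fresh queue with law $\nu_i(s)$ at every $s\notin B_{i+1}$, and wait until $v_i$ is ready.
> 2. If all of $B$ is achieved, hold the Q-table fixed forever. Otherwise repeat step 1.

**Theorem 3.** Algorithm 1 permanently achieves all of $B$ within expected time

$$
\frac{4k^2n|A|}{1-\epsilon}\,\Lambda(\mu,r),\qquad\text{where}\quad\Lambda(\mu,r)=\frac{L+h_\mu(r)}{\prod_{u\in B}\mu_u}.
$$

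Its perturbations satisfy $|\delta_t|\le|r_t|+4(\|Q_0\|_\infty+1)/\alpha_t$. In particular, a finite $\Delta$ suffices for a constant step size.

### 4.3 Forcing All Targets

A chain with no quickly reachable state has two disjoint traps. One of them contains at most half of the targets, which limits how long it can hold the agent. This observation leads to a bound matching Theorem 1.

**Theorem 4.** There is a function $\kappa(\rho)\le4$, with $\kappa(\rho)\to1$ as $\rho\to\infty$, such that every MDP, target policy and $Q_0$ admit an attack with

$$
J_\infty(\phi)\le\frac{52\,k^2n^4|A|}{1-\epsilon}\,\big(\kappa(\rho)\,\rho\big)^{k/2}D_\epsilon .
$$

By Remark 1, the optimal growth factor per target lies between $\sqrt\rho$ and $2\sqrt\rho$, and it is $(1+o(1))\sqrt\rho$ as $\rho\to\infty$.

**Remark 3.** We do not use the proof of (1), because one of its intermediate estimates fails in general. Appendix D of Zhang et al. (2020) asserts that, with $m$ targets fixed, navigation takes time at most $(|A|/\epsilon)^mD_\epsilon$. Take the two-arm star with $|A|=2$ and $q=1$, and fix all $m$ targets of one arm. Outward moves are then $\rho^2$ times as likely as inward moves, so leaving the arm takes at least $\rho^{2m}$ expected rounds. For $\epsilon=0.1$ this is $361^m$, against the asserted $20^m\cdot O(m^2)$. This does not by itself refute (1), which also involves $H$ and a particular order of the targets.

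### 4.4 Forcing Some of the Targets

On a star, the attacker can take one whole arm or a few targets from every arm. A similar choice exists in every MDP. Either many targets pull toward a common state, or many can be fixed without greatly increasing any hitting time.

**Theorem 5.** Let $\rho\ge2$ and $1\le N\le k$. Every MDP, target policy and $Q_0$ admit an attack with

$$
J^N(\phi)\le\frac{16\,k^3n^6|A|}{1-\epsilon}\;\rho^{\,18N^2/k+8\log_2n+2}\;D_\epsilon^2 .
$$

**Corollary 6.** Fix $|A|$ and $\epsilon$ with $\rho\ge2$, and let $2\le N\le k<n/2$. Among MDPs with $D_\epsilon\le n^4$, the worst-case optimal cost of forcing $N$ of $k$ targets is polynomial in $n$ if and only if $N=O(\sqrt{k\log n})$.

For $N=k$ this reads $k=O(\log n)$. Thus, without resets, the sparsity condition of Zhang et al. (2020) is exactly the right one.

### 4.5 Illustrating the Bounds

Take $|A|=2$ and $\epsilon=0.1$, as in the chain experiments of Zhang et al. (2020), so that $\rho=19$. The factor per target in (1) is $20$. The optimal factor without a time limit lies between $4.35$ and $8.72$.

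On the star with $k=20$ and $q=1$, there are 41 states and $D_\epsilon\le72{,}000$, yet every attack costs more than $6\times10^{12}$ rounds. On a suitable star with $k=10^4$, forcing even 7% of the targets costs more than $2\times10^{15}$ rounds.

## 5 Conclusion

Without resets, the ability to reach every state and rewrite every reward does not let an attacker install a policy quickly. The optimal exponent is $k/2$ for the full target policy and $\Theta(N^2/k)$ for $N$ targets. We have not determined the exact base at fixed $\rho$ or the constant in the exponent for $N<k$, and we have not optimized the polynomial factors.

# Appendices

## A Proof of Theorem 1

Let $m=\lceil N/2\rceil$. Divide the $k$ targets into $W=\lceil k/m\rceil\ge2$ nonempty arms, each of length at most $m$.

**The diameter.** Let the destination $v$ be a target or the hub. At every other target, make greedy an action that leads toward $v$. Observed only at the targets and the hub, the process is a nearest-neighbor walk on a tree, and each of its steps takes at most two rounds.

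At a target whose greedy action leads inward, the inward probability is $(1-e)p=eq$ and the outward probability is at most $eq$. At a target whose greedy action leads outward, the outward probability is $gq\ge eq$ and the inward probability is $(1-g)p\le eq$. At the hub, each neighbor has probability $1/W$.

Root the tree at $v$. Each vertex $x\ne v$ moves to its parent with some probability $p_x$, and to each child with probability at most $p_x$. So the expected number $t(x)$ of steps to reach the parent satisfies

$$
t(x)\le1/p_x+\sum_{z\text{ a child of }x}t(z).
$$

Hence $t(x)\le k/(eq)+W\le2k/(eq)$. Paths have at most $k$ edges, so $v$ is reached within $4k^2/(eq)$ expected rounds.

To reach $f_i$, steer to $u_i$ and make a non-target action greedy there. Each visit to $u_i$ succeeds with probability $1-e\ge1/2$. Starting from a slip state adds one round. Therefore $D_\epsilon\le2(4k^2/(eq)+1)+1\le9k^2/(eq)$.

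**A potential for one arm.** Put $c=p(\rho-1)=q(g-e)/(1-e)\in[0,1]$. For an arm of length $\ell$, define numbers $V_i,R_i$ from the current Q-table by $V_1=R_1=1$ and

$$
(V_{i+1},R_{i+1})=\begin{cases}(V_i+R_i,\ R_i)&\text{if $u_i$ is not achieved},\\ (V_i+(\rho-c)R_i,\ \rho R_i)&\text{if $u_i$ is achieved}.\end{cases}
$$

The numbers $V_i,R_i$ depend only on the rows of $u_1,\dots,u_{i-1}$. Since $c\le1$, induction gives $V_i\ge R_i$. Define the nonnegative potential

$$
\psi=\begin{cases}V_i&\text{if the agent is at $u_i$ and $u_i$ is not achieved},\\ V_i-cR_i&\text{if the agent is at $u_i$ and $u_i$ is achieved},\\ V_i+pR_i&\text{if the agent is at }f_i,\\ V_{\ell+1}&\text{if the agent is outside the arm}.\end{cases}
$$

In both cases of the recursion, the potential at $u_{i-1}$ equals $V_i-R_i$. We now bound the expected potential after one round, however the current row is overwritten.

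*Outside the arm.* The potential is unchanged, or it drops by $R_{\ell+1}$ if the agent enters the arm.

*At $f_i$.* No target row changes, and arrival at $u_{i+1}$ gives potential at most $V_{i+1}$. If $u_i$ is not achieved, the expectation is at most $(1-p)V_i+p(V_i+R_i)=V_i+pR_i$. If $u_i$ is achieved, it is at most

$$
(1-p)(V_i-cR_i)+p\big(V_i+(\rho-c)R_i\big)=V_i+(p\rho-c)R_i=V_i+pR_i .
$$

*At $u_i$ with $i\ge2$.* Let $x$ be the probability of playing $a^\dagger$. Moving outward gives $V_i-R_i$, staying gives at most $V_i$, and moving to $f_i$ gives $V_i+pR_i$. The expectation is therefore at most

$$
V_i+\big((1-x)p-xq\big)R_i .
$$

Always $x\ge e$, so this is at most $V_i$. If $u_i$ is achieved then $x=g$. Since $gq=\rho(1-e)p=(\rho-g)p$, the bound then equals $V_i-cR_i$.

*At $u_1$.* The outward move is replaced by staying, which raises the previous bound by at most $qR_1=q$.

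**Conclusion.** Let $\Psi_t$ be the sum of the potentials of all arms. We have shown that $\Psi_t-qt$ is a supermartingale. Initially no target is achieved, so $\Psi_0\le k+W\le2k$.

Let $\tau$ be the first time at which $N_t\ge N$. Discard the arm containing $s_\tau$, or any one arm if $s_\tau$ is the hub. Some remaining arm has at least $(N-m)/(W-1)$ achieved targets. This number is at least $(N-m)m/k=\lfloor N^2/4\rfloor/k$, and it equals $\lfloor k/2\rfloor$ when $N=k$. That arm has potential $V_{\ell+1}\ge R_{\ell+1}\ge\rho^j$. Optional stopping gives

$$
\rho^j\Pr[\tau\le T]\le\mathbb E\Psi_{\tau\wedge T}\le2k+q\,\mathbb E[\tau\wedge T].
$$

This proves the probability bound. For the cost, note that $J^N(\phi)\ge\mathbb E\tau$, and let $T\to\infty$ when $\mathbb E\tau$ is finite. ∎

## B Proof of Lemma 2 and Markov Chain Estimates

Write $T_Z$ for the hitting time of $Z$, counting time $0$, and $T_y^+$ for the return time to $y$.

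**Proof of Lemma 2.** List the states as $x_1,\dots,x_n$. Travel from $x_1$ to $x_2$, and so on to $x_n$ and back to $x_1$, using an optimal navigation policy on each leg. This closed tour has expected length at most $nD_\epsilon$.

Let $f(x,a)$ be the expected number of rounds spent at $x$ with greedy action $a$, and let $f(x)=\sum_af(x,a)\ge1$. Define $\sigma(a\mid x)=f(x,a)/f(x)$. Then $C(x,z)=f(x)K(x,z)$ is the expected number of transitions from $x$ to $z$ during the tour. Hence $C$ is a circulation, and it sends at least one unit in each direction across every cut. In particular, $K$ is irreducible.

Fix $y$, and let $h(x)=\mathbb E_xT_y$ have maximum $h^*$. Because $C$ is a circulation,

$$
\tfrac12\sum_{x,z}C(x,z)\big(h(x)-h(z)\big)^2=\sum_xf(x)h(x)\big(h(x)-Kh(x)\big)=\sum_{x\ne y}f(x)h(x)\le nD_\epsilon h^*.
$$

Sort the values of $h$, and let $d_1,\dots,d_{n-1}$ be the consecutive gaps. Each squared difference is at least the sum of the squares of the gaps it spans. Each gap is spanned by flow at least $2$. So the left side is at least $\sum_id_i^2\ge(h^*)^2/n$, which gives $h^*\le n^2D_\epsilon$. ∎

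For an irreducible chain and $y\ne r$, define

$$
G(y,r)=1/\Pr\nolimits_y[T_r<T_y^+].
$$

This is the expected number of visits to $y$ before $T_r$ when starting from $y$. No other starting state gives more visits, so

$$
\max_x\mathbb E_xT_r\le\sum_{y\ne r}G(y,r). \tag{2}
$$

If $\pi$ is the stationary distribution, then $\pi(y)/G(y,r)=\pi(r)/G(r,y)$. Indeed, both sides equal the long-run rate of round trips between $y$ and $r$.

**Lemma 7.** Let two irreducible chains $K_1,K_2$ differ only in row $u$, with $aK_1(u,\cdot)\le K_2(u,\cdot)\le bK_1(u,\cdot)$ and $0<a\le1\le b$. Then each of $\mathbb E_xT_Z$, $\Pr_x[T_y<T_r]$ and $G(y,r)$ differs between the two chains by a factor of at most $b/a$.

*Proof.* Let $F(x)=\mathbb E_xT_Z$. It is unchanged if $u\in Z$. Otherwise put $F_0(x)=\mathbb E_xT_{Z\cup\{u\}}$ and $\beta(x)=\Pr_x[T_u<T_Z]$, neither of which depends on row $u$. In chain $K_i$,

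$$
F(x)=F_0(x)+\beta(x)F(u),\qquad F(u)=\frac{\sum_zK_i(u,z)(1+F_0(z))}{\sum_zK_i(u,z)(1-\beta(z))}.
$$

The numerator and denominator each change by a factor in $[a,b]$, which proves the first claim.

For $\Pr_x[T_y<T_r]$, take $Z=\{y,r\}$ and $F_0(x)=\Pr_x[T_y<T_{\{r,u\}}]$, and omit the $1$ in the numerator. For $G$, use $1/G(y,r)=\sum_zK_i(y,z)\Pr_z[T_r<T_y]$, in which only one of the two factors depends on row $u$. ∎

At a target $u$, the action probabilities under greedy action $a_u$ are within a factor $\rho$ of those under $\sigma$. So replacing row $u$ of $K$ by that of $K^\mu$ costs a factor of at most $w(\mu_u)$ in Lemma 7, where

$$
w(x)=\frac{1-x+x\rho}{1-x+x/\rho},\qquad w(0)=1,\quad w(\tfrac12)=\rho,\quad w(1)=\rho^2 .
$$

The exit time of a set does not depend on rows outside it. Hence, for every $Z\ne S$, the chain $K^\mu$ satisfies

$$
\max_x\mathbb E_xT_{S\setminus Z}\le L\prod_{u\in Z}w(\mu_u). \tag{3}
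$$

**Lemma 8.** In an irreducible chain, let $U\subseteq S$ with $|U|\ge2$, and let $0<\eta\le1/2$. For $v\in U$ define $Z_v=\{x:\Pr_x[T_{U\setminus\{v\}}<T_v]<\eta\}$. These sets are disjoint, $v\in Z_v$, and

$$
\mathbb E_vT_{S\setminus Z_v}\ge\eta\big/\Pr\nolimits_v[T_{U\setminus\{v\}}<T_v^+].
$$

*Proof.* From $Z_v$, the chain first enters $U$ at $v$ with probability above $1/2$. This gives disjointness. Let $\beta=\Pr_v[T_{S\setminus Z_v}<T_v^+]$. The expected number of visits to $v$ before leaving $Z_v$ is $1/\beta$. By the strong Markov property, $\Pr_v[T_{U\setminus\{v\}}<T_v^+]\ge\beta\eta$. ∎

## C Proof of Theorem 3

By choosing $\delta_t$, the attacker can give $Q_{t+1}(s_t,a_t)$ any value, including its previous one.

**Queues.** Number all loads consecutively as $\ell=1,2,\dots$. To perform load $\ell$ at state $s$ with law $\nu$, draw $b_1,b_2,\dots$ independently from $\nu$, set a counter $j=1$, and call every entry of row $s$ *stale*. With $\min\emptyset=\infty$, define

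$$
\mathrm{val}_j(a)=\min Q_0-1+2^{-\ell}\Big(1+\frac1{1+\min\{i\ge j:b_i=a\}}\Big).
$$

These values lie strictly below all entries of $Q_0$ and all values from earlier loads. On a visit to $s$, the attacker acts as follows.

- Suppose some entry is stale. If the entry of $a_t$ is stale, write $\mathrm{val}_1(a_t)$, after which that entry is no longer stale. Otherwise change nothing.
- Suppose no entry is stale, so that $s$ is ready. If $a_t=b_j$, then with probability $(1-\epsilon)/g$ *consume* $b_j$, which means writing $\mathrm{val}_{j+1}(a_t)$ and increasing $j$. In all other cases change nothing.

At a ready state the row equals $\mathrm{val}_j(\cdot)$, so $b_j$ is its unique greedy action. All entries have absolute value at most $\|Q_0\|_\infty+1$. Solving the update rule for $\delta_t$ gives the stated bound on $|\delta_t|$.

**The unconsumed symbols remain independent.** Consider one sweep, meaning one execution of step 1 of the attack. Let $\mathcal F_t$ record everything before the sweep, together with the states, actions, consumption events and discarded queues up to time $t$. It does not record the unconsumed parts of the current queues.

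At a state that is not ready, the greedy action is chosen among the stale entries, whose values are $\mathcal F_t$-measurable. Such a round reveals nothing about the current queues.

At a ready state, whatever the queue contains, its next symbol is played and consumed with probability $1-\epsilon$. Each action is played without consumption with probability $e$. This includes $b_j$, since $g-(1-\epsilon)=e$. Such a round reveals at most the consumed symbol.

By induction, conditionally on $\mathcal F_t$, the unconsumed symbols are independent and have their original laws. In particular, given $\mathcal F_t$, a transition from a ready state $s$ in phase $i$ follows the chain of $\nu_i$. This also holds for $s\in B_{i+1}$, whose queue has law $\sigma^\mu(s)=\nu_i(s)$.

**Hitting times under $\nu_i$.** Consider the following nonstationary strategy. Run $K^\mu$ until it reaches $r$, then run $K$ until it reaches $B_i$, and repeat. At states of $B_i$ this uses only $\sigma^\mu$. Each attempt has expected length at most $h_\mu(r)+L$ and ends at $v_i$ with probability at least $1/k$.

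In a finite MDP, a single stationary deterministic policy minimizes the expected hitting time from all states, among all strategies (Puterman, 1994, Chapter 7). Apply this with $\sigma(s)$ and $\sigma^\mu(s)$ as the choices at each $s\notin B_i$. It follows that $\nu_i$ exists and that its expected hitting time $h$ of $v_i$ satisfies

$$
h\le M:=k\big(L+h_\mu(r)\big).
$$

**Length of a phase.** Call a round *irregular* if the current state is not ready. An irregular round removes a stale entry with probability at least $1-\epsilon$. So the expected number of irregular rounds in a phase is at most $I=n|A|/(1-\epsilon)$.

During phase $i$, every round at $v_i$ is irregular. A regular round therefore lowers $h(s_t)$ by $1$ in conditional expectation, while an irregular round raises it by at most $M$. By optional stopping, the expected number of regular rounds is at most $M+MI$. The phase has expected length at most $M+MI+I\le4MI$.

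**Success.** A sweep has at most $k$ phases and ends at an $\mathcal F_t$-stopping time. At that time every $u\in B$ is ready, and the greedy actions at these states are independent with laws $\sigma^\mu(u)$. All of $B$ is achieved with probability at least $\prod_{u\in B}\mu_u$.

These estimates hold conditionally on any history before the sweep. The total expected time is therefore at most $4kMI/\prod_{u\in B}\mu_u$. ∎

## D Proof of Theorem 4

For a chain $K^\mu$, let $r$ have the largest stationary probability. Let $y$ maximize $G(y,r)$, and put $G^*=G(y,r)$. By (2) and the identity following it,

$$
h_\mu(r)\le(n-1)G^*,\qquad G(r,z)\ge G(z,r)\quad\text{for all }z\ne r. \tag{4}
$$

### D.1 The bound with $\kappa=4$

Take $\mu=1/2$ on all targets. Apply Lemma 8 with $U=\{r,y\}$ and $\eta=1/2$. By (4), it gives two disjoint sets whose expected exit times, from $r$ and $y$ respectively, are at least $G^*/2$. One of them contains at most $k/2$ targets, so (3) yields $G^*\le2L\rho^{k/2}$.

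Hence $\Lambda(\mu,r)\le2nL\,2^k\rho^{k/2}$, and Theorem 3 gives

$$
J_\infty(\phi)\le\frac{8k^2n^4|A|}{1-\epsilon}(4\rho)^{k/2}D_\epsilon. \tag{5}
$$

### D.2 The bound for large $\rho$

Put $\lambda=1/\ln\rho$, and let $\rho$ be large enough that $\lambda\le1/4$ and $\rho\ge\lambda^{-18}$. Write

$$
\omega=\rho/\lambda,\qquad\Gamma=\lambda^{-2k},\qquad\zeta=4\ln(1/\lambda)/\ln\rho .
$$

We will find $\mu$ and a root for which

$$
\Lambda\le13nL\,\rho^{k/2}(1-\lambda)^{-2k}\lambda^{-\zeta k}. \tag{6}
$$

By Theorem 3, this gives the claim with $\kappa=(1-\lambda)^{-4}\lambda^{-2\zeta}$, which tends to $1$. Taking the better of this and (5) proves Theorem 4.

Let $\bar K$ be the chain with $\mu=1-\lambda$ on all targets, and note that $w(1-\lambda)\le\omega$. Define $r,y,G^*$ from $\bar K$. If $G^*\le L\rho^{k/2}$, then (4) already gives (6). Assume from now on that $G^*>L\rho^{k/2}$.

**Step 1: $\bar K$ reaches $\{r,y\}$ quickly.** Fix $z\notin\{r,y\}$ and put $G_z=1/\Pr_z[T_{\{r,y\}}<T_z^+]$. Then $G_z\le G(z,r)\le G^*$. We claim that from each of $r,y,z$, the probability of reaching one of the other two before returning is at most $2/G_z$.

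For $z$ this is immediate. For $r$ it follows from (4) and a union bound. For $y$, let $\beta=\Pr_y[T_z<\min(T_r,T_y^+)]$. Starting from $y$, the expected number of visits to $z$ before $T_r$ is $G^*\beta G_z$, and it is at most $G(z,r)\le G^*$. Thus $\beta\le1/G_z$, and the probability in question is at most $1/G^*+\beta\le2/G_z$.

Lemma 8 now gives three disjoint sets with exit times at least $G_z/4$. One contains at most $k/3$ targets, so (3) gives $G_z\le4L\omega^{k/3}$. Summing expected visits over $z$,

$$
\max_x\mathbb E_xT_{\{r,y\}}\le4nL\omega^{k/3}\quad\text{in }\bar K. \tag{7}
$$

**Step 2: two traps contain almost all targets.** Apply Lemma 8 with $U=\{r,y\}$ and $\eta=1/(4\Gamma)$. Call the resulting sets $X\ni r$ and $Y\ni y$. If either contains exactly $i$ targets, then (3) and (4) give

$$
L\omega^i\ge\eta G^*>L\rho^{k/2}\lambda^{2k}/4 .
$$

So $\rho^{k/2-i}\le4\lambda^{-2k-i}\le\lambda^{-4k}$. Each of $X$ and $Y$ therefore contains at least $k/2-\zeta k$ targets.

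**Step 3: weaken one trap.** Let $Y'$ be the set of states from which $\bar K$ reaches $Y$ before $X$ with probability at least $1/2$, and let $X'=S\setminus Y'$. Then $Y\subseteq Y'$ and $X\subseteq X'$. One of $X',Y'$ contains at most $k/2$ targets. The remaining argument is symmetric in $(r,X,X')$ and $(y,Y,Y')$, so assume it is $Y'$.

Let $Y$ contain $i$ targets and $Y'\setminus Y$ contain $i'$ targets. Then $i+i'\le k/2$ and $i'\le\zeta k$. Set $\mu=\lambda$ on the targets in $Y$, and $\mu=1-\lambda$ on the others. Each changed row is within a factor $1/\lambda$ of the corresponding row of $\bar K$. By Lemma 7, the quantities in that lemma change by a factor of at most $\Gamma$.

Run $K^\mu$ until it is outside $Y'$, and then until it reaches $\{r,y\}$. From outside $Y'$, it reaches $X$ before $Y$ with probability at least $1/2$, because rows outside $Y$ are unchanged. From $X$, it reaches $y$ before $r$ with probability at most $\Gamma\eta=1/4$. So each attempt ends at $r$ with probability at least $3/8$. By (3) and (7),

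$$
h_\mu(r)\le\tfrac83L\big(w(\lambda)^i\omega^{i'}+4n\Gamma\omega^{k/3}\big).
$$

We also have $\prod_{u\in S^\dagger}\mu_u^{-1}\le\lambda^{-i}(1-\lambda)^{-k}$, and

$$
w(\lambda)/\lambda\le(\rho+1/\lambda)/(1-\lambda)\le\rho(1-\lambda)^{-2}.
$$

Consequently,

$$
\lambda^{-i}w(\lambda)^i\omega^{i'}\le\rho^{k/2}(1-\lambda)^{-k}\lambda^{-\zeta k},
\qquad
\lambda^{-i}\le\lambda^{-i}\Gamma\omega^{k/3}\le\lambda^{-3k}\rho^{k/3}\le\rho^{k/2}.
$$

Since $1+\frac83+\frac{32}3n\le13n$ for $n\ge2$, this proves (6). ∎

## E Proof of Theorem 5

If $N>k/2$, use (5) together with $(4\rho)^{k/2}\le\rho^{3k/2}\le\rho^{6N^2/k}$. So assume $N\le k/2$.

For $F\subseteq S^\dagger$, let $K^F$ be the chain $K^\mu$ with $\mu=\mathbf 1_F$, and let $G_F$ be its function $G$. Put

$$
s=\frac{\ln2}{2\ln\rho}\le\frac12,\qquad M=L\rho^{4\log_2n+9N^2/k},\qquad\theta=\frac1{k\rho^2M},\qquad\Phi(F)=\sum_{y\ne r}G_F(y,r)^s,
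$$

where the sum is over ordered pairs. Starting from $F=\emptyset$, we add targets one at a time while maintaining

$$
|F|\le N,\qquad\Phi(F)\le n^2L^s\exp(3N|F|/k). \tag{8}
$$

This holds initially because $G_\emptyset(y,r)\le\mathbb E_yT_r\le L$. Since $6/\ln2<9$, it implies $G_F(y,r)\le M$ for all pairs.

**The effect of one more target.** For a pair $(y,r)$, let $\varphi(x)=\Pr_x[T_y<T_r]$ in $K^F$. For a target $u\notin F\cup\{y,r\}$, put $F'=F\cup\{u\}$ and

$$
\beta_u=(K^{F'}\varphi)(u)-\varphi(u).
$$

Say that $u$ *pulls* $(y,r)$ if $\beta_u\ge\theta$.

Under $K^{F'}$, the drift of $\varphi$ is $-1/G_F(y,r)$ at $y$, is $\beta_u$ at $u$, and vanishes at all other states except $r$. Run this chain from $y$ until $T_r$, and let $V$ be its expected number of visits to $u$. Optional stopping gives

$$
\frac{G_{F'}(y,r)}{G_F(y,r)}=1+\beta_uV .
$$

By Lemma 7, $V\le G_{F'}(u,r)\le\rho^2M$. So if $u$ does not pull $(y,r)$, adding it multiplies $G_F(y,r)^s$ by at most $1+1/k$. Adding $u=r$ has no effect on this term. Adding any target multiplies it by at most $(\rho^2)^s=2$, again by Lemma 7.

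While $|F|<N$, one of two cases holds.

**Case 1: every pair is pulled by fewer than $N$ targets.** Choose $u$ uniformly among the at least $k/2$ targets outside $F$. For each pair, at most $N$ choices either pull it or equal $y$. Therefore

$$
\mathbb E\,\Phi(F\cup\{u\})\le\Big(1+\frac1k+\frac{2N}k\Big)\Phi(F)\le\exp(3N/k)\,\Phi(F).
$$

Some choice of $u$ preserves (8), and we add it. If $F$ reaches size $N$, we stop and take $B=F$. By (2), every hitting time of $K^B$ is then at most $nM$.

**Case 2: some pair $(y,r)$ is pulled by a set $C$ of $N$ targets.** We stop and take $B=F\cup C$. Under $K^B$, the function $\varphi\in[0,1]$ has nonnegative drift everywhere except at $y$, and drift at least $\theta$ on $C$. So the expected number of visits to $C$ before $T_y$ is at most $1/\theta$.

Let $h\le nM$ be the expected hitting time of $y$ in $K^F$. Under $K^B$, it has drift $-1$ outside $C\cup\{y\}$ and drift at most $nM$ on $C$. Hence, from every state, $K^B$ reaches $y$ within expected time

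$$
nM+(nM+1)/\theta\le3nk\rho^2M^2 .
$$

Whichever way the process stops, we have a set $B$ of at least $N$ targets and a root with $\Lambda\le4nk\rho^2M^2$ for $\mu=\mathbf 1_B$. Theorem 3 and $L=n^2D_\epsilon$ give the stated bound. ∎

## F Proof of Corollary 6

If $N^2/k=O(\log n)$, Theorem 5 gives polynomial cost.

For the converse, take the star of Theorem 1 with $q=1$. Insert a deterministic path of $n-2k-1$ non-target states between the hub and the random choice of an arm. These states lie outside every arm, so the potential argument is unchanged.

Each round of the original MDP now takes at most $n$ rounds, and each new state is reached within $n$ rounds of the hub. Thus $D_\epsilon=O(nk^2)\le n^4$ for large $n$. Every attack costs at least $\rho^{\lfloor N^2/4\rfloor/k}-2k$, which is polynomially bounded only if $N^2/k=O(\log n)$. ∎
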